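# A Short Proof of the Nash-or-Better Dichotomy for ϵ-greedy Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wunder, Littman and Babes (2010) state that two ϵ-greedy Q-learners in a Prisoner's Dilemma-like game either converge to the Nash equilibrium or never settle and both earn more than they would there. Their proof sketch follows the learners through four phases and three thresholds. We give a complete proof from one contraction estimate and one reward inequality. It covers asymmetric games, all discount rates, all starting values and all ways of resolving ties. The reward claim needs one extra condition when a player has no dominant action, and we show that the published statement is false without it. The condition holds in every Prisoner's Dilemma.

## 1. Introduction

A single Q-learner in a fixed environment converges because its update is a contraction in the maximum norm (Tsitsiklis, 1994). Two Q-learners in a repeated game have no such guarantee. Wunder et al. (2010) cataloged their behavior in 2-player 2-action games, using an idealization called IQL-ϵ. Their central result, Theorem 6, concerns Subclass 3b, where some player has a dominant action and both prefer some other outcome to the equilibrium. It says that some starting values lead to the equilibrium, while from the others play settles on no strategy and both players average more than the Nash reward.

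We know of no complete proof of this theorem. The closest work treats special cases. Banchio and Mantegazza (2023) use sliding dynamics to find a cooperative rest point in a family of symmetric Prisoner's Dilemmas. Geng et al. (2026) do the same for donation games, and prove local stability of strict equilibria by the linearization that we also use. For the stochastic algorithm in symmetric dilemmas, Conjeaud (2026) shows that a player who never explores earns more than the Nash reward. His argument, like ours, uses a floor under the value of defection.

Our proof avoids describing the trajectories. A learner's reward is at least the Nash reward, plus the rate of change of its largest Q-value, plus a term measuring how far that value lies above its Nash level. The rate of change averages to zero. The last term stays away from zero unless the learners converge.

We prove both claims about convergence for all of Subclass 3b, and the reward claim for every player with a dominant action. For a player without one, we prove the reward claim under an extra inequality. The unrestricted claim cannot be proved, since it has a counterexample.

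Section 2 defines the dynamics, Section 3 states the theorem, and Section 4 proves it. Section 5, which the proof does not use, shows that non-convergence occurs and that the qualifications in the statement are needed.

## 2. The Learning Dynamics

This section defines IQL-ϵ and records its compactness properties.

### 2.1. Trajectories of IQL-ϵ

The row player RP and column player CP receive rewards $r_{ij}$ and $c_{ij}$. Fix $0<\epsilon<1$ and a discount rate $0\le\gamma<1$, and put $\delta=\epsilon/2$ and $\kappa=1-\gamma$. A player whose greedy action is $g$ plays $i$ with probability $\pi_{gi}$, which is $1-\delta$ if $i=g$ and $\delta$ otherwise. The expected rewards against an exploring opponent are

$$R_{ih}=\sum_j\pi_{hj}r_{ij},\qquad C_{gj}=\sum_i\pi_{gi}c_{ij}.$$

As in Wunder et al., games are classified by $R$ and $C$, and each player's four entries are assumed distinct. Since $\pi$ is invertible, any $R$ and $C$ define a game.

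Let $Q=(x_1,x_2,y_1,y_2)$ list the Q-values of RP and CP, and let $M=\max(x_1,x_2)$. A *trajectory* is a locally absolutely continuous path $Q(t)$ together with a measurable probability distribution $\mu(t)$ on the pairs $(g,h)$ that are greedy at $Q(t)$. It satisfies

$$\dot x_i=s_i+p_i(\gamma M-x_i),\qquad p_i=\sum_{g,h}\mu_{gh}\pi_{gi},\qquad s_i=\sum_{g,h}\mu_{gh}\pi_{gi}R_{ih},\tag{1}$$

and the corresponding equations for CP. Here $p_i\ge\delta$ is the probability that RP plays $i$, and $s_1+s_2$ is RP's expected reward. Statements about $\mu$ and about derivatives hold for almost every $t$.

These are the solutions in the sense of Filippov (1988), with no restriction on how ties are resolved. We will use the fact that a maximum of finitely many absolutely continuous functions has, almost everywhere, the same derivative as each function attaining it.

### 2.2. Limits of Trajectories

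Trajectories are bounded in forward time. Indeed, if $E=\|x\|_\infty$ is attained at $i$, then (1) gives $\dot E\le p_i(\max|R|-\kappa E)$, and likewise for CP.

A uniformly bounded sequence of trajectories is uniformly Lipschitz. Along a subsequence, therefore, $Q$ converges locally uniformly and $\mu$ converges weak-* in $L^\infty$. The limit is again a trajectory. The integrated form of (1) passes to the limit because it is linear in $\mu$ with coefficients continuous in $Q$. The support condition passes to the limit because being non-greedy is an open condition.

In particular, for any $t_n\to\infty$, the shifts $(Q,\mu)(t_n+\cdot)$ have a subsequence converging to a bounded trajectory on all of $\mathbb R$. We call it a *tail limit*. This device is standard in stochastic approximation (Benaïm et al., 2005).

Wunder et al. handle simultaneous ties by taking discrete steps of size $\alpha$, each with one greedy pair, and letting $\alpha\to0$. We call the resulting locally uniform limits *discrete limits*. The same compactness argument shows that they exist and are trajectories, so our theorem covers their convention.

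## 3. The Games of Subclass 3b

Name the players and actions so that action 2 is dominant for RP and is CP's best response to it. The unique equilibrium is $(2,2)$, and the only outcome both players can prefer to it is $(1,1)$. Subclass 3b is therefore given by

$$R_{21}>R_{11}>R_{22}>R_{12},\qquad C_{11}>C_{22}>C_{21}.\tag{2}$$

The game is a Prisoner's Dilemma when also $C_{12}>C_{11}$.

The *Nash values* $Q^*$ are $x_i^*=R_{i2}+\gamma R_{22}/\kappa$ and $y_j^*=C_{2j}+\gamma C_{22}/\kappa$. Learners with these values earn the *Nash rewards*

$$N_R=(1-\delta)R_{22}+\delta R_{12},\qquad N_C=(1-\delta)C_{22}+\delta C_{21}.$$

A player's *average reward* is the lower limit of its mean reward over $[0,T]$ as $T\to\infty$. Play *converges to a strategy pair* if there is a product distribution to which the mean of $\mu$ over $[t,t+w]$ tends as $t\to\infty$, for every $w>0$.

**Theorem 1** *In every Subclass 3b game:*

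*(a) All trajectories starting in some open neighborhood $U$ of $Q^*$ converge to $Q^*$.*

*On every trajectory that does not converge to $Q^*$:*

*(b) Neither player's greedy action is eventually constant, and play converges to no strategy pair, pure or mixed.*

*(c) RP's average reward exceeds $N_R$. If $C_{12}>C_{22}$, as in every Prisoner's Dilemma, CP's average reward exceeds $N_C$.*

## 4. Analysis of the Dichotomy

### 4.1. Learning Against a Fixed Strategy

**Lemma 1** *Suppose that on a bounded trajectory defined for all $t\le0$, either one player's greedy action is constant or $\mu$ is a constant product distribution. Then $Q(0)=Q^*$.*

**Proof** Say that RP *faces a fixed strategy* if $\mu_{gh}(t)=a_g(t)b_h$ for distributions $a(t)$ and $b$. Then $s_i=p_i\rho_i$, where $\rho_i=\sum_hb_hR_{ih}$. With $\xi_i=\rho_i+\gamma\max\rho/\kappa$, equation (1) becomes

$$\dot x_i=p_i\,[\gamma(M-\max\xi)-(x_i-\xi_i)].$$

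So $E=\|x-\xi\|_\infty$ satisfies the usual contraction estimate $\dot E\le-\delta\kappa E$. Since $E$ is bounded in the past, it vanishes. Thus $x=\xi$, and RP's greedy actions are best responses to $b$. The same holds with the players exchanged.

If RP's greedy action is constant, it follows that CP's is constant too. So in every case of the lemma RP faces a fixed strategy, and by dominance its greedy action is 2. Then CP faces the fixed action 2, so $y=y^*$ and CP's greedy action is 2. Hence $x=x^*$. □

### 4.2. Convergence and Rewards

**Proof of Theorem 1** (a) Near $Q^*$ the only greedy pair is $(2,2)$. There the dynamics are affine, with rest point $Q^*$ and eigenvalues $-(1-\delta)\kappa$ and $-\delta$. So $Q^*$ is asymptotically stable.

(b) A trajectory that does not converge to $Q^*$ never enters $U$. Hence no tail limit passes through $Q^*$, and *no tail limit satisfies the hypothesis of Lemma 1*. If (b) failed, every tail limit would satisfy it.

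(c) Subtract $R_{22}$ from RP's rewards and $R_{22}/\kappa$ from its values. This preserves (1), so we may assume $R_{22}=0$. Then

$$N_R=\delta R_{12}<0,\qquad s_2\ge\delta R_{21}(\mu_{11}+\mu_{21})\ge0.$$

We first show that $\ell=\liminf_{t\to\infty}x_2(t)$ is positive. Take a tail limit with $x_2(0)=\ell$. Since $M\ge x_2$, equation (1) gives $\dot x_2\ge s_2-\kappa p_2x_2$. Integrating from $-\infty$, with $x_2$ bounded and $p_2\ge\delta$, yields

$$\ell\ \ge\ \int_{-\infty}^0s_2(t)\exp\Big(-\kappa\int_t^0p_2\Big)\,dt.$$

The integral is positive. Otherwise CP's greedy action would be 2 for almost all $t\le0$, and this tail limit would satisfy the hypothesis of Lemma 1.

Now return to the original trajectory. At each time let $i=1$ if $x_1\ge x_2$, and $i=2$ otherwise. Since $x_i=M$, equation (1) reads $s_i=\dot M+p_i\kappa M$. The other action contributes at least $N_R$ to the reward:

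- if $i=1$, then $s_2\ge0>N_R$;
- if $i=2$, then RP plays action 1 only when exploring, so $s_1\ge\delta\min(R_{11},R_{12})=N_R$.

Therefore

$$s_1+s_2\ \ge\ N_R+\dot M+p_i\kappa M.\tag{3}$$

Because $M$ is bounded, $\dot M$ averages to zero. Because $p_i\ge\delta$ and $\liminf M\ge\ell>0$, RP's average reward is at least $N_R+\delta\kappa\ell>N_R$.

Apart from Lemma 1, this argument used only $R_{21}>R_{22}$ and $R_{12}<\min(R_{11},R_{22})$. For CP these conditions read $C_{12}>C_{22}$ and $C_{21}<\min(C_{11},C_{22})$. The first is assumed and the second follows from (2). □

**Remark** The original sketch asserts the reward gain for values that stay above a threshold $Q_{DD}$. For RP this threshold is $\theta/\kappa$, where

$$\theta=\frac{(1-\delta)R_{22}-\delta R_{12}}{1-2\delta}.$$

Under that hypothesis the proof gives more. With $R_{22}=0$ we have $N_R=-(1-2\delta)\theta$, so both cases yield $s_1+s_2\ge\dot M+\delta\theta$. The average reward then exceeds even $R_{22}$, which is what RP would earn at equilibrium if it stopped exploring. The same holds for CP when $C_{12}>C_{22}$.

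## 5. Examples and Limits of the Theorem

Write $u=\kappa M$, and let $\bar g$ be the action other than $g$. Under the greedy pair $(g,h)$, RP's greedy value and its lead $z=x_g-x_{\bar g}$ obey

$$\dot x_g=(1-\delta)(R_{gh}-u),\qquad \dot z+\delta z=(1-\delta)(R_{gh}-u)-\delta(R_{\bar gh}-u).\tag{4}$$

We use one standard fact (Filippov, 1988, §10). Where two smooth fields meet along a hyperplane and at least one points strictly toward it, solutions are unique in forward time.

### 5.1. When the Second Alternative Occurs

**Proposition 1** *In a symmetric Prisoner's Dilemma, suppose that some $w>\theta$ satisfies $(1-\delta)(R_{11}-w)>\delta(R_{21}-w)$. If all four values start equal and above $w/\kappa$, and the players break ties alike, no discrete limit converges to $Q^*$.*

**Proof** By symmetry only $(1,1)$ and $(2,2)$ occur. By (4), the pair $(2,2)$ raises $x_1-x_2$ while $u>\theta$, so $x_1\ge x_2$ as long as $u>\theta$. For $u$ near $w$, both pairs raise $x_1-x_2$ at a tie, so ties take up no time there. The pair is then $(1,1)$, and $u$ rises because $w<R_{11}$. Hence $u\ge w>R_{22}$ forever. □

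Any $w$ between $r_{22}$ and $r_{11}$ works for small $\epsilon$. For the Prisoner's Dilemma simulated by Wunder et al., with $\epsilon=0.1$, take $w=2$.

Such play may approach a *correlated* distribution, as Banchio and Mantegazza (2023) observed. For example, take $\epsilon=1/2$ and the symmetric game $(R_{11},R_{12},R_{21},R_{22})=(1,-3,6,-2)$. At $Q=0$ the pairs $(1,1)$ and $(2,2)$ give $\dot x=\pm(3/4,3/2)$, both directed toward the tie. The symmetric discrete limit stays at $0$ with $\mu_{11}=\mu_{22}=1/2$. So (b) cannot be strengthened to say that action frequencies never converge.

Asymmetric games also have non-Nash rest points, though we do not claim that discrete steps select them. They come from the dependency equilibria of Spohn (2007). Let $r$ and $c$ be ordered as in (2), with $c_{12}>c_{22}$. Take $u$ slightly above $r_{22}$ and $v$ slightly above $c_{22}$, and seek a distribution $\nu$ of joint actions with

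$$\sum_j\nu_{ij}(r_{ij}-u)=0\quad(i=1,2),\qquad \sum_i\nu_{ij}(c_{ij}-v)=0\quad(j=1,2).$$

These equations prescribe four positive ratios, which are compatible exactly when

$$\frac{(u-r_{12})(r_{21}-u)}{(r_{11}-u)(u-r_{22})}=\frac{(v-c_{21})(c_{12}-v)}{(c_{11}-v)(v-c_{22})}.$$

Both sides are continuous and tend to infinity as $u\downarrow r_{22}$ and $v\downarrow c_{22}$, so they can be made equal. For small $\epsilon$, the resulting positive $\nu$ arises by exploration from a positive $\mu$. Then $x_i=u/\kappa$, $y_j=v/\kappa$ is a constant trajectory.

Existence cannot be claimed for all games and parameters. If $\theta>R_{21}$, every discrete limit converges to $Q^*$. Indeed, (1) gives $\limsup u\le R_{21}$, so for $g=2$ the right side of the second equation in (4) is eventually bounded below by a positive constant. From then on, no small step takes RP from action 2 to action 1. Its greedy action is eventually constant, and (b) forces convergence.

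### 5.2. The Nash Benchmark Is Sharp

The next example oscillates forever. It also shows that $N_R$ cannot be replaced by $R_{22}$ in (c).

**Proposition 2** *For $\gamma=0$ and any $\epsilon$, there are Prisoner's Dilemmas with $R_{22}=0$ and $N_R=-\delta$ that have nonconstant periodic discrete limits on which RP's average reward is arbitrarily close to $N_R$.*

**Proof** Set $R_{22}=C_{22}=0$ and $R_{12}=C_{21}=-1$. By (4), a tied player facing action 2 slides along the tie while its value exceeds $\theta$, and then leaves the tie in favor of action 2. Its value falls at rate at least $\delta u$, so the slide from $2\theta$ to $\theta$ takes a finite time $\sigma$. Let $\phi(t)>0$ be its weight on greedy action 1 during the slide.

We prescribe a cycle of four stages:

1. RP slides from $2\theta$ to $\theta$ against action 2.
2. The pair $(2,2)$ is played for time $L$.
3. CP slides from $2\theta$ to $\theta$ against action 2.
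4. The pair $(2,2)$ is played for time $L'$.

In stages 2–4, RP's values start from $\theta$ and obey

$$\dot x_2=(1-\delta)(\phi R_{21}-x_2),\qquad \dot x_1=\delta\big(\phi(R_{11}+1)-1-x_1\big),$$

with $\phi=0$ outside stage 3. Choose $R_{21}$ and $R_{11}$ so that both values end at $2\theta$. Then $R_{11}>0$, since $x_1$ must rise. Uniformly in $L$, $R_{21}$ has order $e^{(1-\delta)L'}$ and $R_{11}+1$ has order $e^{\delta L'}$. So $R_{21}>e^\sigma(R_{11}+1)$ for large $L'$.

We check that the lead $z=x_2-x_1$ is positive between the two endpoints. With $\phi\equiv0$ it would be positive by (4), since $x_2<\theta$. The input at time $\tau$ adds

$$\phi(\tau)\big[(1-\delta)R_{21}e^{-(1-\delta)(t-\tau)}-\delta(R_{11}+1)e^{-\delta(t-\tau)}\big]\,d\tau$$

to $z(t)$, and this is positive for $0\le t-\tau\le\sigma$. That covers stages 2 and 3. In stage 4 we have $x_2>\theta$, so $e^{\delta t}z$ decreases strictly to its final value $0$.

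Choose $C_{12}$ and $C_{11}$ in the same way, with $L$ large. We obtain a periodic trajectory in a Prisoner's Dilemma. At most one player is tied at any time, and its motion is forced as described above. The trajectory is therefore unique given its start, so it is the discrete limit.

Finally, fix $L'$ and let $L\to\infty$. RP's rewards stay bounded, and it earns $N_R$ for all but a bounded part of each period. □

### 5.3. A Counterexample to the Unrestricted Reward Claim

**Proposition 3** *For $\epsilon=0.1$ and every $\gamma<1$ close enough to 1, some Subclass 3b game has a nonconstant periodic discrete limit on which CP's average reward is below each of $N_C$, $C_{22}$ and $c_{22}$.*

**Proof** Rescale time so that the update rates $1-\delta$ and $\delta$ become 19 and 1. Put $d_R=x_1-x_2$ and $d_C=y_1-y_2$.

*A cycle at $\gamma=1$.* The equations still make sense at $\gamma=1$. With $A=5310/49\approx108.4$, take

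$$(R_{11},R_{12},R_{21},R_{22})=(1,\,A-266,\,19,\,-14),$$
$$(C_{11},C_{12},C_{21},C_{22})=(102/19,\,-122,\,-3,\,-1).$$

These satisfy (2). By (4), the vector $(\dot d_R+d_R,\ \dot d_C+d_C)$ equals

$$(0,224)\text{ under }(1,1),\qquad(-360,-56)\text{ under }(2,1),\qquad(A,16)\text{ under }(2,2).\tag{5}$$

Let $\lambda=\log4$. Integrating from $Q=0$ gives the following trajectory. In stage III, $d_C=0$ and $\dot d_R+d_R=30/7$.

| Stage | Length | Weights | Final $(d_R,d_C)$ | $\dot M$ | $\dot y_1$ | CP's reward |
|---|---|---|---|---|---|---|
| I | $\lambda$ | $\mu_{11}=1$ | $(0,168)$ | $19$ | $102$ | $-1$ |
| II | $\lambda$ | $\mu_{21}=1$ | $(-270,0)$ | $361$ | $-57$ | $-2.9$ |
| III | $3\lambda$ | $\mu_{21}=\frac29,\ \mu_{22}=\frac79$ | $(0,0)$ | $-380/3$ | $-15$ | $-1.5$ |

Thus $Q(5\lambda)=0$. CP averages $-1.68$, whereas $N_C=-1.1$, $C_{22}=-1$ and $c_{22}=103/18$.

*Moving to $\gamma<1$.* Keep the stage lengths and the entries $R_{21}$, $C_{21}$, $C_{22}$. In stage III use the weights that keep CP tied. Choose the other entries as follows.

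- Integrate CP's equations backward from $y(5\lambda)=0$ to time $\lambda$. Choose $C_{11}$ and then $C_{12}$ so that stage I leads from $0$ to these values.
- Choose $R_{11}$ so that $d_R(\lambda)=0$, then $R_{22}$ so that $x_2(5\lambda)=0$, then $R_{12}$ so that $x_1(5\lambda)=0$.

Each choice solves one affine equation whose coefficient is nonzero at $\gamma=1$. So the game, the path and its derivative within each stage vary continuously with $\gamma$. The ordering (2) and CP's reward deficit persist. So do the signs $d_C>0$ on $(0,2\lambda)$ and $d_R<0$ on $(\lambda,5\lambda)$, because the endpoints remain zeros with nonzero one-sided slopes.

In stage I, $\dot d_R+d_R=19R_{11}-R_{21}-18\kappa x_1$ is now strictly decreasing. Since $d_R$ vanishes at both ends of the stage, it is positive inside, with $\dot d_R(0)>0>\dot d_R(\lambda)$. We again have a periodic trajectory.

*Discrete steps follow the cycle.* Start inside stage I. The first switch is a transversal crossing and the second enters an attracting tie. The trajectory is therefore unique until time $5\lambda$, and the discrete paths converge to it. They return RP to action 1 at time $5\lambda+o(1)$, since prolonging stage III would make $d_R$ positive.

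Near that time, measure the gaps in units of the step size. Each step changes them by a vector in (5), up to an error that is small when $\gamma$ is near 1 and $\alpha$ is small. Up to such errors, a $(2,1)$ step leaves $d_R\le-360$ and $d_C\ge-56$. Since $3A<360$, three subsequent $(2,2)$ steps cannot return RP to action 1. Since $4\cdot16>56$, a fourth always returns CP to action 1.

So when RP first returns to action 1, the pair is $(1,1)$. This pair raises both gaps near $Q=0$, and stage I begins again. By induction on the number of periods, the discrete paths converge to the cycle on every bounded interval. □

## 6. Conclusion

The dichotomy for Subclass 3b follows from single-agent contraction and inequality (3), with no analysis of phases or sliding motion. It holds in full for Prisoner's Dilemmas and, more generally, whenever $C_{12}>C_{22}$. In the remaining games everything holds except CP's reward guarantee, which can fail. We have not determined for which of those games and discount rates it survives. Nor does our argument address whether the non-convergent motion seen in simulations is chaotic.

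## References

Banchio, Martino and Mantegazza, Giacomo. Artificial intelligence and spontaneous collusion. arXiv:2202.05946, 2023.

Benaïm, Michel, Hofbauer, Josef, and Sorin, Sylvain. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1):328–348, 2005.

Conjeaud, Ivan. Algorithmic collusion with endogenous exploration. arXiv:2312.02644, version of August 2026.

Filippov, A. F. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

Geng, Yuxin, Chen, Xingru, Wang, Xin, Zheng, Hongwei, Liu, Longzhao, Tang, Shaoting, and Fu, Feng. Learning to cooperate in a changing world: How caring about the future promotes cooperation across scales. arXiv:2609.34005, 2026.

Spohn, Wolfgang. Dependency equilibria. *Philosophy of Science*, 74, 2007.

Tsitsiklis, John N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3):185–202, 1994.

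Wunder, Michael, Littman, Michael, and Babes, Monica. Classes of multiagent Q-learning dynamics with ϵ-greedy exploration. *Proceedings of the 27th International Conference on Machine Learning*, 2010.
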